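# Exact Memory Limits for a Nonmonotone Second-Order Steplength Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou and Sun proved that the nonmonotone second-order Armijo rule has only second-order stationary limit points when the memory and the initial level set are bounded. We determine how far the bound on the memory can be relaxed. Let $m(k)$ be the memory at iteration $k$, with $m(k+1)\le m(k)+1$ and $k-m(k)\to\infty$, and let the level set be bounded. For $C^2$ functions without degenerate saddle points, every such memory is allowed. For the class of functions with a locally $\nu$-Hölder Hessian, $0<\nu\le1$, and the Łojasiewicz property, the conclusion holds throughout the class if and only if

$$m(k)-\Big(\frac1{\ln\frac4{2+\nu}}+\frac1{\ln\frac2\nu}\Big)\ln\ln k\to-\infty .$$

For the class of all $C^2$ functions it holds if and only if the memory is bounded. The counterexamples use the directions and the backtracking rule of the original algorithm.

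*Mathematics subject classification:* 65K05, 90C30.

*Key words:* Nonmonotone line search, Unbounded memory, Negative curvature, Second-order stationary point, Łojasiewicz inequality.

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n}f(x),\qquad f\in C^2(\mathbb R^n). \tag{1.1}$$

McCormick [10] and Moré and Sorensen [11] reach second-order stationary points of (1.1) by searching along a curve that combines a descent direction with a direction of negative curvature. Grippo, Lampariello and Lucidi [7] relax the Armijo test by comparing a trial value with the largest of the last $M+1$ function values. The two ideas were combined by Ferris, Lucidi and Roma [4] and by Zhou and Sun [16]. The main theorem of the latter paper [16, Theorem 3.5] says that, for fixed $M$ and a bounded level set, every limit point is second-order stationary.

Recent work on the max-type test has strengthened the theory in other respects. Convergence of the whole sequence under Kurdyka–Łojasiewicz conditions is proved in [9, 12, 13], and Jia and Wang [8] dispense with boundedness for proximal gradient methods. All these results keep the memory fixed. Tests with a longer memory come with weaker conclusions. For the running average of all past values [15], and for a nonsummable vanishing slack [6], the known conclusion for nonconvex $f$ is that the gradient tends to zero along a subsequence.

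Here we let the memory $m(k)$ be unbounded and ask when *every* limit point is still second-order stationary. For $0<\nu\le1$ put

$$A=\frac4{2+\nu},\qquad B=\frac2\nu,\qquad \kappa_\nu=\frac1{\ln A}+\frac1{\ln B}. \tag{1.2}$$

For the method of [16], with a bounded level set and a memory schedule as in Definition 2.2, the answer is as follows.

| Class of functions | Schedules that work for the whole class |
|---|---|
| $C^2$, no degenerate saddle points | all |
| locally $\nu$-Hölder Hessian, Łojasiewicz property | exactly those with $m(k)-\kappa_\nu\ln\ln k\to-\infty$ |
| $C^2$ | exactly the bounded ones |

Sufficiency in the last row is the theorem of [16]. To our knowledge the other assertions are new. The first row also covers the running average and, for bounded iterates, a vanishing slack. The sufficient condition in the second row applies to every real analytic function, with $\kappa_1=4.918\ldots$. We do not claim that it is necessary within the smaller class of analytic functions.

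The following notation is used.

1. $\|\cdot\|$ is the Euclidean norm, $g=\nabla f$ and $H=\nabla^2f$.
2. $\mu(x)=\max\{0,-\lambda_{\min}(H(x))\}$ and $\sigma(x)=\|g(x)\|+\mu(x)$.
3. $f_k,g_k,H_k,\mu_k,\sigma_k$ are the values of these functions at $x_k$.
4. $c$ and $C$ are positive constants that do not depend on $k$ and may change from line to line.

Section 2 states the method. Section 3 proves the sufficient conditions, Section 4 proves their necessity, and Section 5 concludes.

## 2. The Second-order Steplength Method with Unbounded Memory

**Definition 2.1.** *A point $z$ is second-order stationary if $\sigma(z)=0$. It is a degenerate saddle point if, in addition, it is not a local minimizer. The function $f$ has the Łojasiewicz property if for every stationary point $z$ there are $\theta\in(0,1)$ and $C$ such that*

$$|f(x)-f(z)|^\theta\le C\|g(x)\|\quad\text{for all $x$ near $z$}. \tag{2.1}$$

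Inequality (2.1) holds whenever $f$ is analytic or semialgebraic near $z$; see [1, Theorem 3.1]. The absence of degenerate saddle points is a qualitative form of the strict saddle property of [5].

**Definition 2.2.** *A memory schedule is a sequence of integers with $m(0)=0$, $0\le m(k+1)\le m(k)+1$ and $k-m(k)\to\infty$. The window of $k$ is $\{k-m(k),\dots,k\}$, and the max rule is*

$$R_k=\max_{k-m(k)\le i\le k}f_i. \tag{2.2}$$

The left end $k-m(k)$ of the window is nondecreasing in $k$. We state the method for general reference values $R_k$.

**Algorithm 2.3.**

*Step 0.* Choose $x_0$ and $\rho\in(0,1)$, and put $k=0$.

*Step 1.* Stop if $\sigma_k=0$.

*Step 2.* Choose $R_k\ge f_k$ and a pair $(s_k,d_k)$. Put

$$p_k(\alpha)=\alpha s_k+\sqrt\alpha\,d_k,\qquad q_k=-g_k^Ts_k-\tfrac12d_k^TH_kd_k .$$

*Step 3.* Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with

$$f(x_k+p_k(\alpha))\le R_k-\rho\alpha q_k. \tag{2.3}$$

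*Step 4.* Put $x_{k+1}=x_k+p_k(\alpha_k)$, increase $k$ by one, and return to Step 1.

We require that every bounded set $X$ has constants $c,C$ such that, for $x_k\in X$,

$$\begin{gathered}-g_k^Ts_k\ge c\|g_k\|^2,\qquad \|s_k\|\le C\|g_k\|,\\ g_k^Td_k\le0,\qquad -d_k^TH_kd_k\ge c\mu_k^2,\qquad \|d_k\|^2\le C\mu_k .\end{gathered} \tag{2.4}$$

The pair used in [16], which goes back to [11], is of this kind. It is computed from the Bunch–Parlett factorization $PH_kP^T=LDL^T$ [2], in which $\|L\|$ and $\|L^{-1}\|$ are bounded in terms of $n$ alone. Fix $\varepsilon\in(0,1]$, and form $\bar D$ by replacing each eigenvalue $\lambda_j$ of $D$ with $\max\{|\lambda_j|,\varepsilon n\max_i|\lambda_i|,\varepsilon\}$. With $z$ a unit eigenvector for $\lambda=\lambda_{\min}(D)$, put

$$s_k=-(P^TL\bar DL^TP)^{-1}g_k,\qquad d_k=\pm|\min\{\lambda,0\}|^{1/2}P^TL^{-T}z, \tag{2.5}$$

where the sign makes $g_k^Td_k\le0$.

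On a bounded set the eigenvalues of $L\bar DL^T$ lie between positive constants. Moreover, $|\min\{\lambda,0\}|$ is comparable to $\mu_k$, and $d_k^TH_kd_k=-\min\{\lambda,0\}^2$. Hence (2.4) holds. The algorithm of [16] is Algorithm 2.3 with (2.2), (2.5) and $m(k)=\min\{k,M\}$.

## 3. Convergence Analysis

In this section $f\in C^2(\mathbb R^n)$, condition (2.4) holds, and the algorithm does not stop. We write

$$\Delta_k=R_k-f_{k+1}\ge\rho\alpha_kq_k .$$

**Lemma 3.1.** *For every bounded set $X$ there is a nondecreasing function $\omega$, with $\omega(t)\to0$ as $t\downarrow0$, such that for $x_k\in X$ and $0<\alpha\le1$,*

$$q_k\ge c\sigma_k^2,\qquad \|p_k(\alpha)\|\le C(\alpha\sigma_k)^{1/2}, \tag{3.1}$$

$$f(x_k+p_k(\alpha))\le f_k-\alpha q_k+\alpha\sigma_k\,\omega(\alpha\sigma_k). \tag{3.2}$$

*The test (2.3) holds whenever $\omega(\alpha\sigma_k)\le c\sigma_k$, for a suitable $c>0$, so Step 3 is well defined. If $H$ is locally $\nu$-Hölder, one can take $\omega(t)=Ct^{\nu/2}$.*

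*Proof.* Since $\sigma$ is bounded on $X$, (3.1) follows from (2.4). For $p=p_k(\alpha)$,

$$g_k^Tp+\tfrac12p^TH_kp=-\alpha q_k+\sqrt\alpha\,g_k^Td_k+\alpha^{3/2}s_k^TH_kd_k+\tfrac12\alpha^2s_k^TH_ks_k\le-\alpha q_k+C(\alpha\sigma_k)^{3/2}.$$

The Taylor remainder is at most $\|p\|^2\omega_H(\|p\|)$, where $\omega_H$ is the modulus of continuity of $H$ on a ball containing $X$ and all its trial points. This gives (3.2) with $\omega(t)=C\sqrt t+C\omega_H(C\sqrt t)$. The other assertions follow from (3.1), (3.2) and $R_k\ge f_k$. ∎

**Lemma 3.2.** *If $x_k\to z$ and $\Delta_k\to0$ along a subsequence, then $\sigma(z)=0$ and $x_{k+1}\to z$ along that subsequence.*

*Proof.* If $\sigma(z)>0$, Lemma 3.1 bounds $\alpha_k$ and $q_k$ away from zero along the subsequence, which contradicts $\Delta_k\to0$. Hence $\sigma(z)=0$, and the steps tend to zero by (3.1). ∎

The first theorem needs no smoothness beyond $C^2$. Case (a) localizes the argument of [7], as is done for first-order methods in [8]. Cases (b) and (c) place no bound on the memory.

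**Theorem 3.3.** *Every limit point of $\{x_k\}$ is second-order stationary in each of the following cases.*

*(a) For some fixed $M$, $R_k\le W_k:=\max_{0\le j\le\min\{k,M\}}f_{k-j}$ for all $k$.*

*(b) The sequence is bounded, none of its limit points is a degenerate saddle point, and*

$$\limsup_{k\to\infty}R_k=\limsup_{k\to\infty}f_k. \tag{3.3}$$

*(c) The sequence is bounded, (3.3) holds, the pair is (2.5), and $R_k=f_k$ whenever $d_k\ne0$.*

*In cases (b) and (c), $\{f_k\}$ converges and $\|x_{k+1}-x_k\|\to0$.*

*Proof.* (a) Let $x_k\to z_0$ along a subsequence. The sequence $W_k$ is nonincreasing and $W_k\ge f_k$, so it has a finite limit $W$. By (3.1), the points $x_{k+1},\dots,x_{k+M+1}$ are bounded along the subsequence. After a further extraction, $x_{k+j}\to z_j$ for $0\le j\le M+1$, and $W_{k+M+1}=f_{k+J}$ for one fixed $J\in\{1,\dots,M+1\}$. Thus $f(z_J)=W$.

If $f(z_{j+1})=W$, then $0\le\Delta_{k+j}\le W_{k+j}-f_{k+j+1}\to0$. Lemma 3.2 then gives $z_j=z_{j+1}$ and $\sigma(z_j)=0$. Downward induction from $j=J-1$ yields $\sigma(z_0)=0$.

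(b), (c) Let $\bar f$ be the common value in (3.3). We claim that there are $\delta>0$ and $k_0$ such that

$$k\ge k_0,\quad f_{k+1}\ge\bar f-\delta\quad\Longrightarrow\quad f_k\ge\min\{\bar f,f_{k+1}\}. \tag{3.4}$$

Otherwise there is a subsequence along which

$$f_{k+1}\to\bar f,\qquad f_k<\min\{\bar f,f_{k+1}\},\qquad x_k\to z .$$

By (3.3), $\Delta_k\to0$ along it. Lemma 3.2 gives $\sigma(z)=0$ and $f(z)=\bar f$. Since $f_k<f(z)$, the point $z$ is a degenerate saddle point, which (b) excludes.

In case (c), $f_k<f_{k+1}$ forces $d_k=0$. Since $\bar D-D$ is positive semidefinite, $s_k^TH_ks_k\le-g_k^Ts_k$. Along the subsequence $s_k\to0$, so by (2.4)

$$f_{k+1}-f_k\le\tfrac12\alpha_kg_k^Ts_k+o(\alpha_k\|g_k\|^2)<0$$

for large $k$. This is again a contradiction, and (3.4) is proved.

Let $0<\delta'\le\delta$. There are arbitrarily large $l$ with $f_l\ge\bar f-\delta'$, and (3.4) carries this inequality back from $l$ to every $k\in[k_0,l]$. Hence $f_k\ge\bar f$ for all $k\ge k_0$. It follows that $f_k\to\bar f$ and $\Delta_k\to0$. Lemma 3.2 and (3.1) finish the proof. ∎

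Condition (3.3) holds for the max rule with any schedule, and whenever $R_k-f_k\to0$. It also holds for the averages of [15], given by $R_0=f_0$, $Q_0=1$ and

$$R_{k+1}=R_k-\Delta_k/Q_{k+1},\qquad Q_{k+1}=\eta_kQ_k+1,$$

with arbitrary $\eta_k\in[0,1]$, provided that $\{f_k\}$ is bounded below. Indeed, $R_k$ then decreases to a finite limit and $Q_{k+1}\le k+2$, so $\liminf\Delta_k=0$. With the max rule or these averages, the iterates stay in the level set $\{f\le f_0\}$.

We now allow degenerate saddle points.

**Assumption 3.4.** *The sequence $\{x_k\}$ is bounded, $H$ is locally $\nu$-Hölder for some $\nu\in(0,1]$, and $f$ has the Łojasiewicz property.*

The first estimate below is of a kind familiar from complexity analysis; compare [14]. The second limits how fast the iterates can leave a second-order stationary point. The third limits how fast they can climb back to one.

**Lemma 3.5.** *Under Assumption 3.4, with $A$ and $B$ from (1.2),*

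$$\sigma_k^{1+B}\le C\Delta_k,\qquad \sigma_{k+1}\le C\sigma_k^{1/B},\qquad f_{k+1}-f_k\le C\Delta_k^{1/A}. \tag{3.5}$$

*Proof.* By Lemma 3.1, the test holds whenever $\alpha\sigma_k\le c\sigma_k^B$. Since $B\ge1$ and $\sigma_k$ is bounded, backtracking gives $\alpha_k\sigma_k\ge c\sigma_k^B$. Hence $\Delta_k\ge c\alpha_k\sigma_k^2\ge c\sigma_k^{1+B}$.

The function $\sigma$ is $\nu$-Hölder on bounded sets. By (3.1),

$$\sigma_{k+1}\le\sigma_k+C\sigma_k^{\nu/2}\le C\sigma_k^{1/B}.$$

Finally, (3.2) and $\alpha_k\le1$ give

$$f_{k+1}-f_k\le C(\alpha_k\sigma_k)^{(2+\nu)/2}\le C(\alpha_k\sigma_k^2)^{(2+\nu)/4}\le C\Delta_k^{1/A}.\qquad∎$$

Under the max rule, $R_k$ is nonincreasing. Let $\bar f$ be its limit and put $E_k=R_k-\bar f$. Call an index $i$ *high* if $f_i\ge\bar f$. Every window contains a high index. As in [12], we apply (2.1) at the maximizers of the windows.

**Lemma 3.6.** *Let Assumption 3.4 hold, and use the max rule with $m(k)=o(\sqrt k)$. There is $\beta>0$ such that $E_k\le k^{-\beta}$ for all large $k$, and $\sigma_i\le i^{-\beta}$ for all large high $i$.*

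*Proof.* Put $\gamma=1/(B+B^2)$. For a high index $i\ge1$, (3.5) gives

$$\sigma_i\le C\Delta_{i-1}^\gamma\le CE_{i-1}^\gamma. \tag{3.6}$$

Thus $\sigma_i\to0$ and $f_i\to\bar f$ along the high indices. The limit points of these iterates form a compact set of stationary points with value $\bar f$. Cover it by finitely many neighborhoods on which (2.1) holds. Since $\theta<1$, we obtain $f_i-\bar f\le C\sigma_i$ for all large high $i$.

Apply this to an index $i$ that attains the maximum in (2.2). Then $f_i-\bar f=E_k$ and $\Delta_{i-1}=E_{i-1}-E_k$. By (3.6), for large $k$,

$$E_k^{1/\gamma}\le C\,(E_{k-m(k)-1}-E_k). \tag{3.7}$$

Starting from a large $k$, apply the map $j\mapsto j-m(j)-1$ a total of $\lfloor\sqrt k\rfloor$ times. All the indices obtained are at least $k/2$. Summing (3.7) along them and using the monotonicity of $E_j$ gives $\lfloor\sqrt k\rfloor E_k^{1/\gamma}\le CE_0$. Hence $E_k\le Ck^{-\gamma/2}$, and (3.6) gives the second assertion. ∎

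The main sufficient condition can now be proved.

**Theorem 3.7.** *Let Assumption 3.4 hold, and use the max rule with a schedule satisfying*

$$m(k)-\kappa_\nu\ln\ln k\to-\infty. \tag{3.8}$$

*Then every limit point of $\{x_k\}$ is second-order stationary. More precisely, with $\bar m(k)=\max_{j\le2k}m(j)$, for all large $k$,*

$$\sigma_k\le C\exp\!\big(-c\,e^{-\bar m(k)/\kappa_\nu}\ln k\big). \tag{3.9}$$

*Proof.* We use twice the following fact, proved by induction. If $D>1$, $C\ge1$, and nonnegative numbers satisfy $y_{r+1}\le Cy_r^{1/D}$, then

$$y_r\le C^{D/(D-1)}y_0^{\,D^{-r}}. \tag{3.10}$$

Let $k$ be large, and let $i\le k<j$ be consecutive high indices. The window of $j-1$ contains a high index, so $j-1-i\le m(j-1)$. Since $m(j)=o(j)$, this gives $i\ge k/2$ and $j\le2k$. Therefore

$$(k-i)+(j-1-k)\le\bar m(k). \tag{3.11}$$

By Lemma 3.6, after decreasing $\beta$, both $\sigma_i$ and $E_i$ are at most $k^{-\beta}$.

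First go forward from $i$. The second inequality of (3.5) and (3.10) give

$$\sigma_k\le Ck^{-\beta B^{-(k-i)}}. \tag{3.12}$$

Next go backward from $j$. For $i\le r<j$ put $\Gamma_r=R_i-f_{r+1}$. These numbers are uniformly bounded, $\Gamma_r\ge\Delta_r$, and $\Gamma_{j-1}\le E_i$. The third inequality of (3.5) gives

$$\Gamma_{r-1}=\Gamma_r+f_{r+1}-f_r\le C\Gamma_r^{1/A}\qquad(i<r<j).$$

By (3.10) and the first inequality of (3.5),

$$\sigma_k^{1+B}\le C\Gamma_k\le Ck^{-\beta A^{-(j-1-k)}}. \tag{3.13}$$

By (3.11) and the definition of $\kappa_\nu$, at least one of $(k-i)\ln B$ and $(j-1-k)\ln A$ is at most $\bar m(k)/\kappa_\nu$. The corresponding estimate, (3.12) or (3.13), yields (3.9).

Finally, (3.8) implies $\bar m(k)-\kappa_\nu\ln\ln k\to-\infty$. The right-hand side of (3.9) therefore tends to zero. ∎

**Remark 3.8.** (1) Suppose that the level set is bounded and that $H$ is nonsingular at every stationary point. Then Theorem 3.3(b) applies for every schedule. The limit points are isolated and the steps tend to zero, so the whole sequence converges to a strong local minimizer.

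(2) For an analytic $f$ with a bounded level set, Theorem 3.7 admits every schedule with $m(k)\le4.9\ln\ln k+O(1)$.

## 4. Counterexamples

**Theorem 4.1.** *Fix $\rho\in(0,1)$, $\varepsilon\in(0,1]$ and a memory schedule. Run Algorithm 2.3 with the max rule and the pair (2.5).*

*(i) Let $\nu\in(0,1]$ and suppose that (3.8) fails. There are a coercive $f:\mathbb R^2\to\mathbb R$, with locally $\nu$-Hölder Hessian and the Łojasiewicz property, and a starting point such that the iterates return infinitely often to one point at which $g\ne0$ and $\mu>0$.*

*(ii) Suppose that $m(k)$ is unbounded. The same behavior occurs for a coercive $f:\mathbb R\to\mathbb R$ with locally Lipschitz Hessian, of which the Łojasiewicz property is not required.*

As in the worst-case examples of [3], we prescribe values and derivatives at the iterates and then interpolate. Fix a piecewise polynomial $\chi\in C^3(\mathbb R)$ with finitely many pieces, such that $0\le\chi\le1$, $\chi=1$ on $[-\frac12,\frac12]$ and $\operatorname{supp}\chi\subset(-1,1)$.

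A *patch* with center $z$ and radius $r$ is a function $Q(u)\chi((u-z)/r)$, where $Q$ is a polynomial of degree at most two.

**Lemma 4.2.** *Consider patches whose intervals $(z-r,z+r)$ are disjoint subsets of $[-1,1]$. Suppose that $|Q^{(i)}(z)|\le Cr^{2+\nu-i}$ for $i=0,1,2$, with one constant $C$. Then their sum is $C^2$ and its second derivative is $\nu$-Hölder.*

*Proof.* Each patch $\varphi$ satisfies $|\varphi^{(i)}|\le Cr^{2+\nu-i}$ for $0\le i\le3$. Hence

$$|\varphi''(u)-\varphi''(u')|\le C\min\{r^\nu,r^{\nu-1}|u-u'|\}\le C|u-u'|^\nu .$$

The supports are disjoint and the radii tend to zero, so the series converges in $C^2$. At most two terms contribute to the difference between two given points. ∎

**Proof of Theorem 4.1(i).** Choose $C_0$ such that

$$m(k)\ge\kappa_\nu\ln\ln k-C_0 \tag{4.1}$$

for infinitely many $k$. We first construct a function $F$ of one variable. Its iterates wait at small positive values until the memory is long enough. They then descend to a fixed nonstationary point and climb back to a positive value.

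Throughout, $N$ is a large integer depending only on $\nu,\varepsilon,\chi$ and $C_0$. In particular, $N\ge12$ and $\kappa_\nu\ln(N/2)\ge C_0+4$.

*Step 1: prescribing a step.* Let $\alpha\in\{1,\frac12\}$ and $0<\alpha S<|y-z|$. Say that $z$ is *aimed at $y$ with parameters $(\alpha,S)$* if

$$F'(z)=-\varepsilon S\operatorname{sgn}(y-z),\qquad F''(z)=-\frac{(|y-z|-\alpha S)^2}{\alpha}. \tag{4.2}$$

For large $N$, all iterates below satisfy $|F''|\le\min\{\varepsilon,\frac12\}$, so $\bar D=\varepsilon$. At $z$, formula (2.5) then gives

$$s=S\operatorname{sgn}(y-z),\qquad d=|F''(z)|^{1/2}\operatorname{sgn}(y-z).$$

The trial point with parameter $\alpha$ is exactly $y$, and

$$q\le\varepsilon S^2+2|y-z|^4. \tag{4.3}$$

*Step 2: the negative half-line.* Define

$$n_0=n_0'=N,\qquad n_{i+1}=\lfloor An_i\rfloor-1,\qquad n'_{i+1}=\lfloor Bn'_i\rfloor-1,$$

$$t_i=4^{-n_i},\qquad a_i=-t_i,\qquad b_i=-2\cdot4^{-n_i'} .$$

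Since $A\ge\frac43$, we have $n_{i+1}-6\ge A(n_i-6)$ and $n_{i+1}-n_i\ge N/3-2$. The same holds for $n_i'$ with $B$ in place of $A$. From these inequalities and the definitions,

$$n_i\ge\tfrac N2A^i,\qquad n_i'\ge\tfrac N2B^i,\qquad t_{i+1}^{2+\nu}\ge16t_i^4,\qquad |b_i|^2\le4|b_{i+1}|^\nu. \tag{4.4}$$

Call the points $a_i,b_i$ *nodes*. Their absolute values are distinct powers of two, so the intervals of radius $|z|/4$ about the nodes $z$ are disjoint. On each interval place a patch with $F(z)=-|z|^{2+\nu}$ and the following derivatives.

- The node $b_{i+1}$ is aimed at $b_i$, and $b_0$ at $a_0$. The parameters at such a node $z$ are $(1,|z|^{1+\nu}/\varepsilon)$.
- The node $a_i$ is aimed at $a_{i+1}$ with parameters $(1,t_i^2)$. At certain nodes, called *gates* and chosen in Step 4, the parameters are $(\frac12,t_i^2)$ instead.

By (4.4), $|F'(z)|\le|z|^{1+\nu}$ and $|F''(z)|\le4|z|^\nu$ at every node, so these patches satisfy Lemma 4.2.

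If a node $z$ is aimed at $y$, then $q\le|y|^{2+\nu}=-F(y)$. For $z=a_i$, this follows from $q\le3t_i^4$ and (4.4). For the other nodes, $|y-z|\le|y|$ and $|z|\le2|y|$, so for large $N$

$$q\le(2|y|)^{2+2\nu}/\varepsilon+2|y|^4\le|y|^{2+\nu}.$$

Consequently,

$$\text{the target of a node passes the test (2.3) whenever }R_k\ge0. \tag{4.5}$$

At a gate $a_i$, the target is the second trial point. The first trial point is

$$\pi_i=(\sqrt2-1)t_i-\sqrt2\,t_{i+1}+(1-2^{-1/2})t_i^2\in(t_i/3,t_i/2). \tag{4.6}$$

*Step 3: waiting on the positive half-line.* A *ramp* at $r\in(0,t_0)$ is the patch with center $r$, radius $r/4$ and

$$Q(u)=r^3+\varepsilon r^2(u-r).$$

Starting from $r$, the iterates are $r,\ r-r^2,\ r-2r^2,\dots$. Each full step is accepted, because it decreases $F$ by exactly $q$.

We may end this motion at any point $e=r-jr^2$ with $0\le j\le1/(20r)$. Choose as target either $y=r/2$, where another ramp is placed, or a node $y=b_i$ with $|b_i|\le r$. Add an *exit patch* with center $e$, radius $r^2$ and polynomial

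$$-\tfrac12(|y-e|-r^2)^2(u-e)^2 .$$

This patch vanishes near the earlier iterates, and it aims $e$ at $y$ with parameters $(1,r^2)$. We have

$$F(e)\ge0.9r^3,\qquad F(y)\le r^3/8,\qquad q\le33r^4,$$

so the step to $y$ is accepted. The polynomial of an exit patch has second derivative at most $4r^2$ in absolute value. The exit patches therefore form a second family satisfying Lemma 4.2. They do not change the value $F(r)=r^3$.

*Step 4: timing.* We proceed in stages. Each stage begins at some time $T$ at the center of a new ramp. The first begins at $T=0$ with $x_0=t_0/2$. The starting points of the stages will decrease. For every gate $a_i$ already chosen, $\pi_i$ will be the starting point of the current stage or of an earlier one.

Provisionally follow the ramps at $x_T,x_T/2,x_T/4,\dots$, leaving each at the last permitted point. A complete ramp at $r$ carries more than $1/(20r)$ iterates. Thus, once the first ramp has been left, the ramp occupied at time $k$ has center at least $1/(40k)$.

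Take a large $k_2$ satisfying (4.1). Let $I$ and $J$ be the least indices with

$$|b_I|\le\frac1{40k_2},\qquad t_J\le\frac1{40k_2}.$$

For large $k_2$ we have $\log_4(80k_2)\le\ln k_2$. Hence (4.4) gives

$$I+J+2\le\kappa_\nu\ln\frac{2\ln k_2}{N}+4\le m(k_2).$$

Put $k_1=k_2-I-J-2$. By taking $k_2$ large enough, we arrange that $k_1-m(k_1)\ge T$, that the first ramp has been left by time $k_1$, and that $J$ exceeds all earlier gate indices.

Let $r$ be the center of the ramp occupied at time $k_1$. Then $|b_I|\le r$ and $t_J\le r$. Discard the provisional construction beyond $x_{k_1}$, and make $x_{k_1}$ the exit point of its ramp, with target $b_I$. Make $a_J$ a gate, make no new gates with smaller index, and place a ramp at $\pi_J$. Since $\pi_J<r/2$, this ramp is disjoint from the earlier ones.

We claim that the iterates $x_{k_1+1},\dots,x_{k_2+1}$ are

$$b_I,\ b_{I-1},\ \dots,\ b_0,\ a_0,\ a_1,\ \dots,\ a_J,\ \pi_J .$$

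For $k_1\le k\le k_2$, the left end of the window lies in $[T,k_1]$. So, as long as the iterates follow this list,

$$0.9r^3\le R_k\le F(x_T). \tag{4.7}$$

At an earlier gate $a_i$, the first trial point is rejected because $F(\pi_i)\ge F(x_T)\ge R_k$. Together with (4.5), this shows inductively that the iterates follow the list up to $x_{k_2}=a_J$. There the first trial point is accepted, since

$$F(\pi_J)+q\le r^3/8+3r^4\le0.9r^3 .$$

The next stage begins at $\pi_J$, at time $k_2+1$. Later stages change no value or derivative already used. We obtain a function $F$ with $\nu$-Hölder second derivative, and a run that visits $a_0$ in every stage. By (4.2), $F'(a_0)\ne0$ and $F''(a_0)<0$.

*Step 5: the Łojasiewicz property.* The stationary points of $F$ accumulate at zero. We remove them by adding a variable. Let $Z$ consist of the nodes and the ramp centers. For large $N$,

$$|F'(u)|\ge\varepsilon z^2/2\qquad\text{if }z\in Z,\ |u-z|\le|z|/8. \tag{4.8}$$

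Indeed, on this interval $|F'|$ is at least $\varepsilon z^2-|z|^3/4$ if $z=a_i$, at least $|z|^{1+\nu}/2$ if $z=b_i$, and at least $\varepsilon z^2-Cz^4$ on a ramp. Define

$$G(u)=u^2\Big(1-\sum_{z\in Z}\chi\big(8(u-z)/|z|\big)\Big).$$

Then $G\ge0$, and $G$ vanishes near every iterate. For $u\ne0$ and $0\le i\le3$ we have $|G^{(i)}(u)|\le C|u|^{2-i}$. By (4.8),

$$|F'(u)|+G(u)\ge cu^2. \tag{4.9}$$

For a large constant $\Lambda$, put

$$f(u,v)=\chi(v)\big[F(u)+vG(u)\chi(v/u)\big]+\Lambda v^3+\max\{0,u^2+v^2-1\}^3,$$

where $vG(u)\chi(v/u)$ is read as zero for $u=0$. This last expression is $C^3$ away from the origin, and its derivatives of order $i\le3$ are $O(\|(u,v)\|^{3-i})$. It therefore has a Lipschitz Hessian. Hence $f$ has a locally $\nu$-Hölder Hessian, and the final term makes $f$ coercive.

At a point $(x_k,0)$, the gradient is $(F'(x_k),0)$ and the Hessian is $\operatorname{diag}(F''(x_k),0)$. So $L$ and $\bar D/\varepsilon$ are identity matrices. Also $f(u,0)=F(u)$ for $|u|\le1$. The algorithm started at $(x_0,0)$ thus reproduces the run above on the line $v=0$.

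It remains to verify (2.1). Let $x=(u,v)$ be near the origin. If $|v|\ge|u|/2$, then for large $\Lambda$

$$\partial_vf\ge3\Lambda v^2-Cu^2\ge\|x\|^2 .$$

If $|v|<|u|/2$, then $\partial_uf=F'+vG'$ and $\partial_vf=G+3\Lambda v^2$. By (4.9), for large $\Lambda$,

$$|\partial_uf|+\partial_vf\ge cu^2-C|uv|+3\Lambda v^2\ge\tfrac c2\|x\|^2 .$$

Since $|f(x)|\le C\|x\|^{2+\nu}$, inequality (2.1) holds at the origin with $\theta=2/(2+\nu)$.

On the segment $\{0\}\times[-1,1]$ we have $\partial_vf=3\Lambda v^2$, so it contains no other stationary point. Near each point outside this segment, only finitely many patches contribute and $f$ is semialgebraic. Hence (2.1) holds at every stationary point. ∎

**Proof of Theorem 4.1(ii).** Take $\nu=1$ and keep Steps 1 and 2. We replace the ramps by a device that waits arbitrarily long with little loss of height.

Let a stage begin at time $T$ at the point $r$. Choose $I$ and $J$ with $|b_I|\le r$ and $t_J\le r$, and with $J$ larger than all earlier gate indices. Since $m$ is unbounded, there are arbitrarily large $k^*$ with $m(k^*)\ge I+J+3$. Choose such a $k^*$, and $k_2\in\{k^*-1,k^*\}$, so that $k_1=k_2-I-J-2$ satisfies

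$$k_1-m(k_1)\ge T,\qquad k_1-T=2l+1\quad\text{for an integer }l\ge0 .$$

For $k_1\le k\le k_2$, the left end of the window again lies in $[T,k_1]$.

Put $h=r/32$. Place a patch with center $r$, radius $r/4$ and constant polynomial $r^3-h^3$. The waiting iterates are the $2l+2$ points $r-h+\eta$, where $\eta$ runs through

$$h,\ h/2,\ \dots,\ 2^{-l}h,\ -2^{-l}h,\ \dots,\ -h/2,\ -h .$$

At each of them add a patch with radius $|\eta|/4$ and central value $\eta^3$. Aim the point at its successor with parameters $(1,\eta^2)$, the successor of the last point being $b_I$.

The added patches have disjoint intervals within $|u-r|\le r/8$, where the underlying patch is constant. The step lengths lie between $|\eta|/2$ and $64|\eta|$, so these patches satisfy Lemma 4.2 with a constant independent of the stage. Each step decreases $F$ by at least $\frac78|\eta|^3$, while $q\le C\eta^4$ by (4.3). For large $N$, all these steps are accepted.

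We have $F(x_T)=r^3$ and $F(x_{k_1})=r^3-2h^3\ge0.9r^3$. Make $a_J$ the next gate and start the next stage at $\pi_J$. Then (4.7) and the rest of Step 4 apply unchanged, and $a_0$ is visited in every stage. The function $f(u)=F(u)+\max\{0,u^2-1\}^3$ has the required properties. ∎

## 5. Conclusions

Theorems 3.3, 3.7 and 4.1 prove the three rows of the table in Section 1. For bounded iterates, a long memory can harm the method of [16] only through uphill negative curvature steps near a degenerate saddle point. If there are no such points, or if those steps are tested monotonically, any reference values satisfying (3.3) may be used.

For Łojasiewicz functions with a $\nu$-Hölder Hessian, the exact limit on the memory is (3.8). Its two terms count the iterations needed to leave a degenerate saddle point and to climb back to its level. The counterexamples have finite smoothness, and whether analytic functions tolerate a faster growing memory is not settled here.
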